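# An exponential barrier for recursion-based goodness-of-fit tests of Compound Poisson distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit tests of Batsidis, Milošević and Jiménez-Gamero use a weighted sum of squared residuals of a recursion. We determine, on the exponential scale in the intensity $\lambda$, what the best weights can achieve. The setting is a Compound Poisson family with a power series cluster size $Y$, fitted by moments. Consider local alternatives at $\ell^1$ distance $\varepsilon$ that preserve the mean and variance, with $\varepsilon\to0$ first and then $\lambda\to\infty$. In the worst case the best weights need $e^{\kappa\lambda+o(\lambda)}/\varepsilon^2$ observations, where $\kappa$ is a mountain-pass height of $E|1-z^Y|^2$ on the unit disc. A direct comparison of observed and fitted frequencies needs $O(\lambda^4)/\varepsilon^2$.

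The exponent $\kappa$ is zero for negative binomial laws and positive for Poisson-Poisson laws with $\theta\ge29$. For Poisson-Binomial laws with two trials, it is positive exactly when the success probability exceeds $(2+\sqrt5)/5$. In this last family, with success probability tending to one, we also construct a finite sample example. It can be detected with polynomially many observations, yet every weighting has power within $O(1/\lambda)$ of its size for all $n\le e^{\lambda-2}$.

## 1 Introduction

Models for clustered counts seldom have convenient probabilities, but their probability generating function (pgf) often solves a simple differential equation. The generalized Poisson (GP) distributions of Meintanis [10] are defined by such an equation, and they include the Katz and the Compound Poisson (CP) families. Following an idea of Nakamura and Pérez-Abreu [11], Batsidis, Milošević and Jiménez-Gamero [3] insert the empirical pgf in the equation. Their goodness-of-fit (gof) statistic is a weighted sum of the squared Taylor coefficients of the result. Under regularity conditions, they show that all bounded positive weights give a consistent bootstrap test of the correct asymptotic level. In their simulations the power varies greatly with the weights. It is therefore natural to ask how good the test becomes when the weights are chosen as well as possible.

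We answer this question, on the exponential scale, for CP families with a power series cluster law, moment estimators and large intensity $\lambda$. The worst-case local sample size under the best weights grows at an exact exponential rate $\kappa\ge0$, determined by the cluster law. A single direction of departure gives the lower bound for all weights at once, so knowing the alternative in advance does not help. When $\kappa>0$ the loss is due to the form of the statistic, since an elementary test has polynomial cost. This happens, for suitable cluster parameters, in both of the CP examples worked out in [3].

The closest earlier results concern score-based methods. These can miss a change in the proportions of a well separated mixture (Wenliang and Kanagawa [15]). Liu et al. [9] prove an exponential sample size bound for a kernel Stein test with a given kernel and a fully specified Gaussian mixture null. Koehler et al. [8] relate the efficiency of score matching to isoperimetry. In those works the obstacle is a region of low probability in the sample space. Here the null law is asymptotically normal, and the obstacle lies in the complex domain of the pgf. Janssen [7] shows that every gof test is weak in most directions, but his directions depend on the test.

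The recursion studied here is adjoint to the CP Stein operator of Barbour et al. [1], whose inverse can be exponentially large in the supremum norm (see [2, 4]). That fact does not settle our question, because a very small residual can be given a very large weight. Each residual has to be compared with its own sampling error. Our upper bound adapts the contour integral of Barbour and Utev [2] to this comparison. The lower bound uses the standard method of cutting off a holomorphic function and correcting it by Hörmander's theorem [6]. The resulting directions resemble the pseudomodes of Trefethen and Chapman [13]. Constants of the same min-max form as $\kappa$ are familiar from simulated annealing [5].

Section 2 describes the tests and the local alternatives. Section 3 states the main theorem, and Section 4 evaluates $\kappa$ in specific families. Section 5 gives the finite sample example, and Section 6 concludes. The proofs are in the Appendix.

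We use the following notation. A weight sequence $w=(w_0,w_1,\ldots)$ is always positive and bounded. We write $\|x\|_w^2=\sum_kw_k|x_k|^2$ and $\|x\|_1=\sum_k|x_k|$, and $l_w^2$ is the Hilbert space with the first norm. A power series is identified with its coefficient sequence. The indicator of $A$ is $I(A)$, and $d_{TV}$ is total variation distance. The level $\alpha\in(0,1)$ is fixed. The constant $C$ may change from line to line. It may depend on the cluster law, on $\alpha$ and on a fixed tolerance $\delta$, but never on $\lambda$, $n$, $w$ or the alternative.

## 2 The test statistics and their local power

Let $X$ be the sum of a Poisson($\lambda$) number of independent copies of a count $Y$. Its pgf is $g=\exp\{\lambda(\gamma-1)\}$, where $\gamma(z)=E(z^Y)$. Put
$$p_k=P(X=k),\qquad F(k)=P(X\le k),\qquad q_k=(k+1)P(Y=k+1),\qquad \mu=E(Y)=\sum_kq_k .$$
The following assumption is in force throughout.

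**Assumption 1.**

(i) $P_\theta(Y=j)$ is proportional to $c_j\theta^j$, $j\ge0$. The $c_j\ge0$ are known, $c_1>0$, and $c_j>0$ for some $j\ge2$. The parameter $\theta$ is positive and smaller than the radius of convergence of $\sum_jc_jz^j$.

(ii) The estimators $(\hat\lambda,\hat\theta)$ equate $\lambda E_\theta(Y)$ and $\lambda E_\theta(Y^2)$ to the sample mean $\bar X$ and the sample variance $s^2$. If there is no solution, they take a fixed value.

Part (i) covers Poisson, binomial and logarithmic clusters. The estimators in (ii) are those used in the simulations of [3].

For a sequence $h$ with generating function $H$, define
$$(Lh)_k=(k+1)h_{k+1}-\lambda\sum_{u=0}^kq_{k-u}h_u,\qquad\text{that is,}\qquad LH=H'-\lambda\gamma'H. \tag{1}$$
Then $Lp=0$. Let $\hat p$ be the relative frequencies in a sample of size $n$, and let $\hat L$ be $L$ with estimated parameters. The test of [3] compares
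$$S_{n,w}=\|\hat L\hat p\|_w^2$$
with its upper $\alpha$ quantile under the parametric bootstrap.

Under Assumption 1, $q_k$ and $\partial q_k/\partial\theta$ decay geometrically, locally uniformly in $\theta$. The ratio $E_\theta(Y^2)/E_\theta(Y)$ has a positive derivative, since it is the mean of a nondegenerate power series law. Hence the estimators are locally smooth functions of two sample moments, and their influence functions $\psi_0,\psi_1$ are polynomials of degree at most two. The regularity conditions of [3, Section 3] follow.

We use two facts proved in [3]. First, under the null hypothesis,
$$\sqrt n\,\hat L\hat p=n^{-1/2}\sum_{i=1}^nZ(X_i)+o_P(1)\quad\text{in }l_w^2,$$
where
$$Z_k(x)=(k+1)I(x=k+1)-\lambda q_{k-x}I(x\le k)-\psi_0(x)\sum_{u\le k}q_{k-u}p_u-\psi_1(x)\,\lambda\sum_{u\le k}\frac{\partial q_{k-u}}{\partial\theta}p_u. \tag{2}$$
The limit in law is the centered Gaussian sequence $G$ with the covariance of $Z(X)$. Second, the bootstrap consistently estimates the null law of $nS_{n,w}$. Its critical value therefore tends in probability to the upper $\alpha$ quantile $c_w$ of $\|G\|_w^2$.

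We consider the real directions in
$$\mathcal H_\lambda=\Big\{h:\ \sup_k|h_k|/p_k<\infty,\quad \sum_kh_k=\sum_kkh_k=\sum_kk^2h_k=0\Big\}.$$
For $h\in\mathcal H_\lambda$ and large $n$, the sequence $p+h/\sqrt n$ is a probability law with the same mean and variance as $p$. It lies outside the null family unless $h=0$. These alternatives are contiguous to the null, and $\sum_xh_xZ(x)=Lh$. By Le Cam's third lemma [14, Section 3.10], the power of the bootstrap test against them converges, as $n\to\infty$, to
$$\beta_w(h)=P\big(\|G+Lh\|_w^2>c_w\big). \tag{3}$$

The alternative is at $\ell^1$ distance $\varepsilon$ from $p$ when $n=\|h\|_1^2/\varepsilon^2$. Fix a target power $\beta\in(\alpha,1)$ and put
$$\mathcal N_w(\lambda)=\sup\{\|h\|_1^2:\ h\in\mathcal H_\lambda,\ \beta_w(h)\le\beta\}.$$
In this local sense, $\mathcal N_w(\lambda)/\varepsilon^2$ is the sample size needed to reach power $\beta$ in all directions.

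## 3 Limiting power under the best weights

Define
$$W(z)=E|1-z^Y|^2=1-2\operatorname{Re}\gamma(z)+\gamma(|z|^2).$$
For $|t|=1$ let $B(t)=\inf_\Gamma\max_{z\in\Gamma}W(z)$, where $\Gamma$ runs over the paths from $1$ to $t$ in the closed unit disc. The exponent of interest is
$$\kappa=\sup_{|t|=1}\{B(t)-W(t)\}\ \ge 0.$$
It is the largest climb that cannot be avoided on the way from a point of the circle to $1$. It depends only on the law of $Y$.

**Remark 1.** The function $W$ enters through the identity
$$e^{\lambda W(z)}=\frac{g(|z|^2)}{|g(z)|^2}=\frac{E|z^X|^2}{|E(z^X)|^2}. \tag{4}$$
The empirical pgf at $z$ thus has relative variance $(e^{\lambda W(z)}-1)/n$. Informally, the data can check the differential equation only on the set $\{W<\lambda^{-1}\log n\}$. If this set is disconnected, the equation leaves a free constant on every component that does not contain $1$.

**Theorem 2.** *Let Assumption 1 hold, fix $\theta$ and $\delta>0$, and let $\lambda\to\infty$.*

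*(i) For large $\lambda$ there are $h_\lambda\in\mathcal H_\lambda$ with $\|h_\lambda\|_1^2\ge e^{(\kappa-\delta)\lambda}$ and*
$$\sup_w|\beta_w(h_\lambda)-\alpha|\to0 .$$

*(ii) The weights $w_k^*=1/F(k)$ satisfy*
$$\inf\{\beta_{w^*}(h):\ h\in\mathcal H_\lambda,\ \|h\|_1^2\ge e^{(\kappa+\delta)\lambda}\}\to1 .$$

*(iii) Consider the test that rejects when $\sqrt n\,\|\hat p-p(\hat\lambda,\hat\theta)\|_1>\hat\lambda^2$. As $n\to\infty$, its size is asymptotically at most $C/\lambda$. Its power is asymptotically at least $1-C/\lambda$ for every $h\in\mathcal H_\lambda$ with $\|h\|_1^2\ge4\lambda^4$.*

*In particular, (i) and (ii) give*
$$\lim_{\lambda\to\infty}\frac1\lambda\log\inf_w\mathcal N_w(\lambda)=\kappa .$$

The weights in (i) may depend on $\lambda$, $\theta$ and $h_\lambda$. Those in (ii) depend on the true parameters but not on the direction. They are bounded, since $1\le w_k^*\le1/p_0$.

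**Remark 3.** The lower bound extends to tests that search over the weights. Call a Borel set $A\subset\mathbb R^K$ solid if $x\in A$ and $|y_k|\le|x_k|$ for all $k$ imply $y\in A$. With sums truncated after $K$ terms, the acceptance region $\{x:\sup_w\|x\|_w^2/c(w)\le1\}$ is solid, for any collection of weights and any positive thresholds $c(w)$. If $K=e^{o(\lambda)}$, the directions in (i) satisfy
$$P(G+Lh_\lambda\notin A)\le P(G\notin A)+o(1)$$
uniformly over solid sets, where only the first $K$ coordinates are used.

## 4 Computation of the exponent for some specific GP distributions

The Katz laws with $0<\theta<1$ are the negative binomial laws. They are CP with logarithmic clusters, and this reparametrization leaves $S_{n,w}$ unchanged. The Poisson-Poisson law $PP(\lambda,\theta)$ has Poisson($\theta$) clusters. The Poisson-Binomial law $PB(\lambda,2,\xi)$ has binomial clusters with two trials and success probability $\xi$.

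**Theorem 4.**

*(i) Always $\kappa\le P(Y\ge1)$, that is, $e^{\kappa\lambda}\le1/P(X=0)$.*

*(ii) For the Katz laws with $0<\theta<1$, $\kappa=0$.*

*(iii) For $PB(\lambda,2,\xi)$,*
$$\kappa=\max_{-1\le x\le1}(1-x)^2\{2\xi(1-\xi)+\xi^2(1+x)^2\}-8\xi(1-\xi).$$
*This is positive if and only if $\xi>(2+\sqrt5)/5=0.8472\ldots$*

*(iv) For $PP(\lambda,\theta)$, $\kappa=0$ if $\theta\le\pi$. If $\theta>2\pi$, then*
$$\kappa\ge2\exp\big(\sqrt{\theta^2-4\pi^2}-\theta\big)-1 .$$
*Hence $\kappa>0$ for $\theta\ge29$, and $\kappa\to1$ as $\theta\to\infty$.*

Taking $x=0$ in (iii) gives $\kappa\ge7\xi^2-6\xi$. This exceeds $0.61$ at $\xi=0.95$ and tends to $1$ as $\xi\to1$. Both CP examples therefore approach the bound in (i), which corresponds to waiting until the sample contains zeros. The Poisson-Poisson null laws simulated in [3] have $\theta\le2$, where $\kappa=0$.

## 5 A finite sample example

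In Theorem 2 the sample size tends to infinity first, so the distance $\varepsilon$ may have to be extremely small in terms of $\lambda$. We now give an alternative that does not depend on $n$ and whose distance from the null family is only polynomially small.

The family $PB(\lambda,2,\xi)$ is the Hermite family, with pgf
$$\exp\{a(t-1)+b(t^2-1)\},\qquad a=2\lambda\xi(1-\xi),\quad b=\lambda\xi^2 .$$
Here $(Lh)_k=(k+1)h_{k+1}-ah_k-2bh_{k-1}$, with $h_{-1}=0$. The moment estimators are $\hat a=2\bar X-s^2$ and $\hat b=(s^2-\bar X)/2$ when both are positive.

Let $P_b$ be the member with $a=1$ and a large integer $b$, and let $g$ be its pgf. Then $\lambda=b+1+1/(4b)$ and $p_0=e^{-1-b}$. Define $Q_b$ by the pgf
$$g_Q(t)=g(t)\big[1+\tau\{J(t)-J(1)\}\big],\qquad J(t)=\int_0^te^{-s-bs^2}\,ds,\qquad\tau=b^{-52}. \tag{5}$$
The Appendix checks that this is a probability law. Since $Lg_Q=\tau p_0$ is constant, $Q_b$ satisfies every equation of the recursion except the first.

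**Theorem 5.** *Consider testing gof to the Hermite family, and let $b\to\infty$.*

*(i) There is a test of level $\alpha$ over the whole family, at every sample size, whose power against $Q_b$ tends to one if $n\ge b^{107}$.*

*(ii) Let a test reject when $S_{n,w}\ge c$, where $w$ and $c$ are arbitrary functions of $b$, $n$, $\bar X$, $s^2$ and random numbers independent of the sample. For every $n\le e^b$,*
$$|Q_b(\text{reject})-P_b(\text{reject})|\le C/b,$$
*with an absolute constant $C$.*

*(iii) If $n\ge b^{107}e^b$, there are $w$ and $c$ for which the difference in (ii) tends to one.*

Part (ii) includes the parametric bootstrap with any number of replications, and weights computed from the fitted law. It does not require the bootstrap to be accurate. By (iii), its range of sample sizes is sharp up to a polynomial factor. We have not tried to reduce the exponents $52$ and $107$.

**Remark 6.** Formula (5) with $\tau=1/J(1)$ also defines a probability law. It violates only the first equation, by $O(\sqrt b\,e^{-b})$. Its pgf at $-1$ equals $e^{-2}J(-1)/J(1)<-e^{-2}$, whereas every CP pgf is positive there. So this law is at total variation distance at least $e^{-2}/2$ from every CP distribution. The power bound in Theorem 5(ii), however, is proved only for the small value of $\tau$ in (5).

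## 6 Conclusions

For the families in Assumption 1, the best worst-case local sample size that weighting can deliver has exponential rate $\kappa$, and the weights $1/F(k)$ attain this rate. When $\kappa>0$, an exponential loss relative to an elementary test remains for every weighting. Removing it requires a different statistic, for instance a combination with the test in Theorem 2(iii). We have treated moment estimators only. For the Poisson-Poisson family we have not located the onset of $\kappa>0$ between $\theta=\pi$ and $\theta=29$.

## A Appendix: Proofs

Throughout, $\lambda$ is large. In particular $\lambda q_0\ge1$, so $Lp=0$ gives
$$p_{k+1}\ge p_k/(k+1). \tag{6}$$
Put $\sigma_k^2=E(G_k^2)=E\{Z_k(X)^2\}$. For a sequence $\Delta$, let
$$\rho(\Delta)=\sum_k|\Delta_k|/\sigma_k .$$

**Lemma 7.** *For all $k\ge0$,*
$$\frac{p_k+p_{k+1}}{C(k+1)^2}\le\sigma_k^2\le C\lambda(k+1)^4p_{k+1}.$$

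*Proof.* A third difference annihilates $\psi_0$ and $\psi_1$. Hence, by (2),
$$Z_k(k+1)-3Z_k(k+2)+3Z_k(k+3)-Z_k(k+4)=k+1 .$$
The Cauchy–Schwarz inequality gives $(k+1)^2\le20\sigma_k^2/\min_{1\le i\le4}p_{k+i}$. By (6),
$$\sigma_k^2\ge \frac{p_{k+1}}{480(k+1)}\ge \frac{p_k}{480(k+1)^2}.$$

For the upper bound, use $q_j\le\mu$ and $Lp=0$. The first two terms of (2) together have second moment at most $(k+1)^2p_{k+1}+\lambda\mu(k+1)p_{k+1}$. The coefficient of $\psi_0$ has modulus $(k+1)p_{k+1}/\lambda$. Since $\partial q_j/\partial\theta=q_j(j+1-\mu)/\theta$, the coefficient of $\psi_1$ has modulus at most $C(k+1)^2p_{k+1}$.

The mean $m$ and variance $v$ of $X$ are proportional to $\lambda$, and $E(X-m)^4\le C\lambda^2$. The influence function of $s^2/\bar X$ is $\{(x-m)^2-v\}/m-v(x-m)/m^2$, so its second moment is bounded. Now $\hat\theta$ is a fixed smooth function of $s^2/\bar X$, and $\hat\lambda=\bar X/E_{\hat\theta}(Y)$. Therefore
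$$E(\psi_1^2)\le C,\qquad E(\psi_0^2)\le C\lambda^2, \tag{7}$$
and the upper bound follows. ∎

**Lemma 8.** *Let $\Delta$ be a real sequence with $\rho=\rho(\Delta)\le1$.*

*(i) For all $w$ and $c$, $\ |P(\|G+\Delta\|_w^2>c)-P(\|G\|_w^2>c)|\le5\rho^{1/3}$.*

*(ii) For every solid $A\subset\mathbb R^K$, $\ P(G+\Delta\notin A)\le P(G\notin A)+2\rho^{1/2}K^{1/4}$.*

*Proof.* (i) Let $\Lambda$ be the largest eigenvalue of the covariance operator of $G$ in $l_w^2$. Then $\Lambda\ge w_k\sigma_k^2$ for every $k$, so
$$E\big|\|G+\Delta\|_w^2-\|G\|_w^2\big|\le\sum_kw_k(2\sigma_k|\Delta_k|+\Delta_k^2)\le3\Lambda\rho .$$
The variable $\|G\|_w^2$ is $\Lambda\chi_1^2$ plus an independent term, and $\chi_1^2$ has a decreasing density. Thus
$$P\big(|\|G\|_w^2-c|\le y\Lambda\big)\le P(\chi_1^2\le2y)\le2\sqrt y .$$
By Markov's inequality, the difference in (i) is at most $3\rho/y+2\sqrt y$. Take $y=\rho^{2/3}$.

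(ii) Let $y>0$. Outside an event of probability at most $\rho/y$, we have $|\Delta_k|\le y|G_k|$ for all $k$. In that case $(1+y)G\in A$ implies $G+\Delta\in A$. In $K$ coordinates, the Kullback–Leibler divergence of $(1+y)G$ from $G$ is at most $Ky^2$. Pinsker's inequality gives a total error of at most $\rho/y+y\sqrt K$. Minimize over $y$. ∎

**Lemma 9.** *Fix $\delta>0$. If $H$ is holomorphic near the closed unit disc and $H(1)=0$, then*
$$\max_{|t|=1}|H(t)|\le Ce^{\lambda(\kappa+\delta)/2}\|LH\|_{w^*}.$$

*Proof.* Let $D=LH$, so that $(H/g)'=D/g$. For $|z|<1$,
$$|D(z)|^2\le\|D\|_{w^*}^2\sum_kF(k)|z|^{2k}=\|D\|_{w^*}^2\,\frac{g(|z|^2)}{1-|z|^2}.$$
Integrate $D/g$ along a path $\Gamma$ from $1$ to $t$. By (4), which also gives $|g(t)|=e^{-\lambda W(t)/2}$,
$$|H(t)|\le\|D\|_{w^*}\int_\Gamma e^{\lambda\{W(z)-W(t)\}/2}\frac{|dz|}{\sqrt{1-|z|^2}} .$$

It remains to choose the paths. Given $t_0$ on the circle, take a path from $1$ to $t_0$ on which $W\le W(t_0)+\kappa+\delta/2$. Multiply it by some $r<1$ close to $1$, and approximate the result by a polygon inside the open disc. For $t$ near $t_0$, add the segments $[1,r]$, $[rt_0,rt]$ and $[rt,t]$.

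By uniform continuity, $W\le W(t)+\kappa+\delta$ on the new path. The integral of $(1-|z|^2)^{-1/2}$ along it is bounded uniformly for $t$ near $t_0$. None of these choices involves $\lambda$, and finitely many such neighborhoods cover the circle. ∎

**Lemma 10.** *Fix $r_1>0$ smaller than the radius of convergence of $\gamma$. For $0\le k\le\lambda r_1\gamma'(r_1)$,*
$$\inf_{0<r\le r_1}g(r)r^{-k}\le C\sqrt{k+1}\,p_k .$$

*Proof.* For $k=0$, let $r\to0$. For $k\ge1$, choose $r\le r_1$ with $\lambda r\gamma'(r)=k$. Then
$$p_kr^k/g(r)=P(U_1+X'=k),$$
where $X'=\sum_{j\ge2}jU_j$ and the $U_j$ are independent Poisson variables with means $\lambda P(Y=j)r^j$.

The sum $U_1+X'$ has mean $k$. Because $q_0\le\gamma'(r)\le\gamma'(r_1)$, its variance is at most $Ck$, and $m=E(U_1)$ lies in $[k/C,k]$. By Chebyshev's inequality, $k-X'$ is within $C\sqrt k$ of $m$ with probability at least $1/2$. If $k$ exceeds a constant, Stirling's formula shows that $U_1$ takes each such integer value with probability at least $1/(C\sqrt k)$. For the remaining bounded values of $k$, use $P(U_1=k,X'=0)\ge e^{-k}m^k/k!\ge1/C$. ∎

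The next lemma is the main construction.

**Lemma 11.** *Fix $\delta>0$. For large $\lambda$ there is $h\in\mathcal H_\lambda$ with $\|h\|_1^2\ge e^{(\kappa-3\delta)\lambda}$ and $\rho(Lh)\le\lambda^C$.*

*Proof.* We start with two observations. By Markov's inequality and (6), there is $k_0\le2\lambda\mu$ such that $p_{k_0},\ldots,p_{k_0+3}\ge\lambda^{-C}$. Also, if $|h_k|\le Ap_k$ for all $k$, then $|(Lh)_k|\le2A(k+1)p_{k+1}$. In that case Lemma 7 and the Cauchy–Schwarz inequality give
$$\rho(Lh)\le CA\sum_{j\ge1}j^2\sqrt{p_j}\le CA\{E(X^6)\}^{1/2}\le CA\lambda^3. \tag{8}$$
If $\kappa=0$, the sequence with entries $1,-3,3,-1$ at $k_0,\ldots,k_0+3$ proves the lemma. Assume from now on that $\kappa>0$.

Fix $1<r_1<R^2$, with $R^2$ smaller than the radius of convergence of $\gamma$. Put
$$x_1=r_1\gamma'(r_1)>\mu,\qquad\iota=x_1\log r_1-\gamma(r_1)+1 .$$
Then $\iota>0$, since $r\gamma'(r)$ is strictly increasing. It suffices to treat $\delta<\min(\kappa/3,\iota/3)$.

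*Step 1: a cutoff function.* Choose $|t|=1$ with $B(t)-W(t)>\kappa-\delta$, and set $\ell=B(t)-\delta$. Let $\Omega=\{|z|<R\}$, and let $O$ be the component of $\{z\in\Omega:W(z)<B(t)\}$ that contains $t$.

For $|z|>1$ we have $|1-z^j|\ge|1-(z/|z|)^j|$, and hence
$$W(z)\ge W(z/|z|). \tag{9}$$
A path in $O$ from $1$ to $t$ could therefore be projected into the closed unit disc, contradicting the definition of $B(t)$. So $1\notin O$.

Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\ell]$ and to $0$ on $[\ell+\delta/2,\infty)$. Set $\chi=\zeta(W)$ on $O$ and $\chi=0$ on $\Omega\setminus O$. This function is smooth with bounded gradient, and does not depend on $\lambda$. It is locally constant on $\{W<\ell\}$, with $\chi(t)=1$ and $\chi(1)=0$.

*Step 2: a holomorphic correction.* We use Hörmander's theorem [6, Theorem 4.4.2] in the following form. If $\varphi$ is subharmonic on $\Omega$ and the right side below is finite, then $\partial u/\partial\bar z=f$ has a solution with
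$$\int_\Omega|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\Omega|f|^2e^{-\varphi},$$
the integrals being with respect to area. Take
$$\varphi=\log g(|z|^2)=\lambda(E|z|^{2Y}-1),\qquad f=g\,\partial\chi/\partial\bar z .$$
Since $f$ vanishes on $\{W<\ell\}$, identity (4) yields
$$\int_\Omega\frac{|u(z)|^2}{g(|z|^2)}\le Ce^{-\lambda\ell}. \tag{10}$$
The function $H_0=e^{\lambda\ell/2}(\chi g-u)$ is holomorphic in $\Omega$.

Fix $z$ with $|z|^2\le r_1$, and let $U$ be the disc of radius $1/\lambda$ about $z$. Consider the holomorphic function
$$E_z(s)=H_0(s)-e^{\lambda\ell/2}\chi(z)g(s)=e^{\lambda\ell/2}\big[\{\chi(s)-\chi(z)\}g(s)-u(s)\big].$$
On $U$ we have $g(|s|^2)\le Cg(|z|^2)$. If $\chi$ is not constant on $U$, then $W\ge\ell-C/\lambda$ throughout $U$, so that $e^{\lambda\ell}|g(s)|^2\le Cg(|s|^2)$ there. In either case, (10) gives $\int_U|E_z|^2\le Cg(|z|^2)$. Cauchy's estimates then give
$$|E_z(z)|\le C\lambda\, g(|z|^2)^{1/2},\qquad|E_z'(z)|\le C\lambda^2g(|z|^2)^{1/2}.$$
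Since $Lg=0$, we have $LH_0=LE_z$. Using also the cases $z=1$ and $z=t$, we obtain
$$|LH_0(z)|^2\le C\lambda^4g(|z|^2),\qquad|H_0(1)|\le C\lambda,\qquad|H_0(t)|\ge e^{\lambda(\kappa-2\delta)/2}-C\lambda. \tag{11}$$

*Step 3: truncating the residual.* Write $LH_0=\sum_kd_kz^k$ and $K=\lfloor\lambda x_1\rfloor$. By (11), $|d_k|^2\le C\lambda^4g(r)r^{-k}$ for every $0<r\le r_1$. Lemma 10 gives
$$|d_k|^2\le C\lambda^5p_k,\qquad k\le K. \tag{12}$$
For $k>K$ we have $F(k)\ge1/2$, because $x_1>\mu$. The choice $r=r_1$ then gives
$$\sum_{k>K}w_k^*|d_k|^2\le C\lambda^4e^{-\lambda\iota}.$$

Let $D_1=\sum_{k\le K}d_kz^k$ and $H_1(z)=g(z)\int_1^zD_1/g$, so that $LH_1=D_1$ and $H_1(1)=0$. By Lemma 9, the function $H_0-H_0(1)g-H_1$ has modulus at most $C\lambda^2e^{\lambda(\kappa+\delta-\iota)/2}$ at $t$. As $\iota>3\delta$, the coefficients $h^{(1)}$ of $H_1$ satisfy
$$\|h^{(1)}\|_1\ge|H_1(t)|\ge\tfrac12e^{\lambda(\kappa-2\delta)/2}.$$
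By (12) and Lemma 7, $\rho(Lh^{(1)})\le\lambda^C$.

For $k>K$, the sequences $h^{(1)}$ and $p$ obey the same recursion, which has nonnegative coefficients. By induction,
$$\sup_k|h_k^{(1)}|/p_k=\max_{k\le K+1}|h_k^{(1)}|/p_k<\infty .$$
This is the stability of relative errors studied by Panjer and Wang [12].

*Step 4: restoring the moments.* From (1),
$$H_1(1)=0,\qquad H_1'(1)=D_1(1),\qquad H_1''(1)=D_1'(1)+\lambda\mu D_1(1).$$
By (12), the moments of $h^{(1)}$ of orders $0,1,2$ are therefore at most $\lambda^C$ in modulus. Let $h^{(2)}$ be the sequence supported on $\{k_0,k_0+1,k_0+2\}$ with the same three moments. Its entries are at most $\lambda^C$ in modulus, so (8) gives $\rho(Lh^{(2)})\le\lambda^C$.

The real and imaginary parts of $h^{(1)}-h^{(2)}$ belong to $\mathcal H_\lambda$. Both satisfy the required bound on $\rho$, because $L$ is real. For large $\lambda$, one of them has $\ell^1$ norm at least $\frac18e^{\lambda(\kappa-2\delta)/2}\ge e^{\lambda(\kappa-3\delta)/2}$. ∎

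**Proof of Theorem 2 and Remark 3.** (i) Apply Lemma 11 with $\delta/6$ in place of $\delta$, and multiply the resulting sequence by $e^{-\delta\lambda/4}$. This gives $h_\lambda$ with
$$\|h_\lambda\|_1^2\ge e^{(\kappa-\delta)\lambda},\qquad\rho(Lh_\lambda)\le\lambda^Ce^{-\delta\lambda/4}.$$
Part (i) and Remark 3 now follow from (3) and Lemma 8.

(ii) For $k<2\lambda\mu$, use $(k+1)p_{k+1}\le\lambda\mu F(k)$. For the other $k$, use $F(k)\ge1/2$. Lemma 7 then gives
$$E\|G\|_{w^*}^2\le C\lambda^2\sum_{k<2\lambda\mu}(k+1)^3+C\lambda E(X^4)\le C\lambda^6 .$$
In particular, $c_{w^*}\le C\lambda^6$.

If $h\in\mathcal H_\lambda$, its generating function $H$ satisfies the hypotheses of Lemma 9. Apply that lemma with $\delta/2$. Together with Parseval's identity, $H'=LH+\lambda\gamma'H$ and $w_k^*\ge1$, it yields
$$\|h\|_1^2\le C\sum_k(1+k^2)h_k^2\le C\lambda^2e^{(\kappa+\delta/2)\lambda}\|Lh\|_{w^*}^2 .$$
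For the directions in (ii), it follows that $\|Lh\|_{w^*}^2\ge e^{\delta\lambda/2}/(C\lambda^2)$. The triangle and Markov inequalities, applied in (3), prove the claim.

(iii) Take the sample from $p+h/\sqrt n$, allowing $h=0$. For large $n$,
$$\sqrt n\,E\|\hat p-p-h/\sqrt n\|_1\le\sum_k\sqrt{2p_k}\le C\{E(X+1)^2\}^{1/2}\le C\lambda .$$
Coupling the Poisson numbers of clusters of each size gives, for $\theta'$ near $\theta$,
$$\|p(\lambda',\theta')-p\|_1\le2\sum_j|\lambda'P_{\theta'}(Y=j)-\lambda P_\theta(Y=j)|\le C(|\lambda'-\lambda|+\lambda|\theta'-\theta|).$$
The limit laws of $\sqrt n(\hat\lambda-\lambda)$ and $\sqrt n(\hat\theta-\theta)$ are centered, because $h$ has vanishing moments. Their variances are bounded by (7). Hence $V_n=\sqrt n\,\|\hat p-p(\hat\lambda,\hat\theta)\|_1$ satisfies
$$\limsup_nP\big(|V_n-\|h\|_1|>\lambda^2/2\big)\le C/\lambda .$$
Both assertions follow, since $\hat\lambda\to\lambda$ in probability. ∎

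**Proof of Theorem 4.** (i) Let $j\ge1$, $|t|=1$ and $0\le r\le1$. Convexity in $r^j$ gives $|1-r^jt^j|^2\le1+|1-t^j|^2$. Thus $W\le W(t)+P(Y\ge1)$ on the segments $[1,0]$ and $[0,t]$.

(ii) Here $\gamma(z)=\log(1-\theta z)/\log(1-\theta)$, so
$$W(z)=\frac1{|\log(1-\theta)|}\log\frac{|1-\theta z|^2}{(1-\theta)(1-\theta|z|^2)} .$$
The sublevel sets have the form $|1-\theta z|^2+c\theta|z|^2\le c$ with $c>0$, and are convex. The chord from $1$ to $t$ shows that $B(t)=W(t)$.

(iii) Put $a_1=2\xi(1-\xi)$ and $a_2=\xi^2$. Then
$$W(z)=|1-z|^2(a_1+a_2|1+z|^2),$$
which increases with $|\operatorname{Im}z|$. Every path from $t$ to $1$ crosses all the vertical lines between them. An optimal path therefore goes vertically to the real axis and then along it, and
$$B(t)=\max\Big\{W(t),\max_{\operatorname{Re}t\le x\le1}W(x)\Big\}.$$
On the unit circle, $W$ is a concave function of the real part. Hence $W(t)\ge\min\{W(-1),W(x)\}$ whenever $\operatorname{Re}t\le x\le1$. The supremum defining $\kappa$ is thus attained at $t=-1$, and $\kappa=\max_{[-1,1]}W-4a_1$. This is the stated formula.

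For $-1<x\le1$, the inequality $W(x)>4a_1$ is equivalent to
$$\frac{a_1}{a_2}<\frac{(1-x)^2(1+x)}{3-x}.$$
The right side has maximum $10\sqrt5-22$, attained at $x=2-\sqrt5$. Since $a_1/a_2=2/\xi-2$, the threshold follows.

(iv) Now $W(z)=1-2\operatorname{Re}e^{\theta(z-1)}+e^{\theta(|z|^2-1)}$. For $\theta>2\pi$, take $t=(\sqrt{\theta^2-4\pi^2}+2\pi i)/\theta$. Then
$$W(t)=2-2\exp\big(\sqrt{\theta^2-4\pi^2}-\theta\big).$$
Every path from $1$ to $t$ meets the line $\operatorname{Im}z=\pi/\theta$, on which $W>1$. This proves the lower bound. That bound increases with $\theta$, is positive at $29$ and tends to $1$. Part (i) gives $\kappa\le1$.

Finally, let $\theta\le\pi$, and suppose that $B(t)>W(t)$ for some $t$. The component of $\{|z|\le1:W(z)<B(t)\}$ containing $t$ does not contain $1$. Let $z$ minimize $W$ on this component. By (9), $z$ is a local minimum in the plane. So $\partial W/\partial z=0$, which reads $e^{\theta z}=\bar ze^{\theta|z|^2}$. In particular $z\neq0$, and by symmetry we may assume $0\le\arg z\le\pi$.

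Comparing arguments shows that $\theta\operatorname{Im}z+\arg z$ is a multiple of $2\pi$. This number lies in $[0,2\pi)$, so it is zero and $0<z<1$. But $W(x)=E(1-x^Y)^2$ is strictly decreasing on $(0,1)$, a contradiction. ∎

For Theorem 5 we need to compare a perturbed multinomial vector with a translated one.

**Lemma 12.** *Let $N$ and $N'$ be the count vectors of samples of size $n$ from laws $p_k$ and $p_k(1+\tau f_k)$, where $|f_k|\le1$ and $0\le\tau\le1/2$. Put $m_k=np_k$, and let $b\ge1$ and $0\le\eta\le1$. Let $\mathcal I$ be a finite set, and let $v$ be an integer sequence supported on $\mathcal I$ with $\sum_kv_k=0$. Suppose that, for $k\in\mathcal I$,*
$$m_k\ge64b^2,\qquad|v_k-\tau m_kf_k|\le\eta\sqrt{m_k}.$$
*Then, with an absolute constant $C$,*
$$d_{TV}(N+v,N')\le C|\mathcal I|(b^{-2}+b\eta+b^2\tau)+3\tau\sum_{k\notin\mathcal I}m_k .$$

*Proof.* The distance equals $E\{(1-\mathcal R(N))_+\}$, where $\mathcal R(x)=P(N'=x+v)/P(N=x)$. At a cost of $|\mathcal I|b^{-2}$, we may restrict attention to those $x$ with $|x_k-m_k|\le b\sqrt{m_k}$ on $\mathcal I$.

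Both multinomial laws are products of Poisson laws conditioned on the total $n$, with the same normalizing constant. Hence $\log\mathcal R(x)=\sum_k\ell_k$, where $\ell_k$ is the log ratio of the two Poisson probabilities in cell $k$. For $k\notin\mathcal I$,
$$|\ell_k|=|x_k\log(1+\tau f_k)-\tau m_kf_k|\le2\tau x_k+\tau m_k .$$

For $k\in\mathcal I$ we use Stirling's formula. When $|y|\le m/2$, the log probability that a Poisson($m$) variable equals $m+y$ is
$$-\tfrac12\log\{2\pi(m+y)\}-\Psi(m,y)+O(1/m),\qquad\Psi(m,y)=(m+y)\log(1+y/m)-y .$$
Between the denominator and the numerator of $\mathcal R$, the value of $m$ changes by at most $\tau m_k$, and that of $y$ by at most $\eta\sqrt{m_k}$. Along the segment joining the two points, $|y|\le2b\sqrt{m_k}\le m/2$, and
$$|\partial_y\Psi|=|\log(1+y/m)|\le \frac{Cb}{\sqrt{m_k}},\qquad|\partial_m\Psi|=|\log(1+y/m)-y/m|\le \frac{Cb^2}{m_k}.$$
The logarithmic term changes by at most $C(\tau+\eta)$. So $|\ell_k|\le C(b^{-2}+b\eta+b^2\tau)$. Use $(1-\mathcal R)_+\le|\log\mathcal R|$ and take expectations. ∎

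**Proof of Theorem 5.** The function $gJ$ satisfies $L(gJ)=p_0$. Its first two coefficients are $0$ and $p_0=p_1$, and the later ones obey the same recursion as $p$. Its $k$th coefficient therefore lies in $[0,p_k]$. Since $0<J(1)<1$, formula (5) defines a probability law of the form
$$Q_b(k)=p_k(1+\tau f_k),\qquad|f_k|\le1 .$$
It also follows that $gJ/J(1)$, the function in Remark 6, is a pgf. From $L(g_Q-g)=\tau p_0$ we obtain
$$(g_Q-g)'(1)=\tau p_0,\qquad(g_Q-g)''(1)=(1+2b)\tau p_0. \tag{13}$$

(i) Let $z=e^{i/\sqrt b}$. Every Hermite pgf $\tilde g$ satisfies
$$\Phi(\tilde g):=\tilde g(-z)-\tilde g(z)\,\tilde g(-1)^z=0 .$$
Put $y=\tau\{J(1)-J(-1)\}$, which has exact order $\tau/\sqrt b$. The integrand of $J$ is $O(e^{-b})$ on the short arcs from $1$ to $z$ and from $-1$ to $-z$. Therefore
$$\Phi(g_Q)=g(z)e^{-2z}\big\{(1-y)-(1-y)^z+O(e^{-b})\big\}.$$
Here $|g(z)|\ge e^{-3}$, and $|(1-y)-(1-y)^z|\sim y/\sqrt b$. So $|\Phi(g_Q)|\ge b^{-53}/C$.

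Near the values taken by $g_Q$, the expression $\Phi$ is a Lipschitz function of its three arguments, uniformly in $b$. Hence every Hermite pgf differs from $g_Q$ by at least $b^{-53}/C$ at one of the points $-1,z,-z$.

Let $g_n$ be the empirical pgf. Reject unless some Hermite pgf is within $\{3/(\alpha n)\}^{1/2}$ of $g_n$ at all three points. Since $g_n$ has variance at most $1/n$ on the unit circle, Chebyshev's inequality gives both the level and the power.

(ii) Condition on the auxiliary random numbers. If $n\le b^{100}$, Pinsker's inequality bounds the distance between the laws of the two samples by $\tau\sqrt n\le b^{-2}$. So assume $b^{100}<n\le e^b$. Let $N$ and $N'$ be the count vectors under $P_b$ and $Q_b$, and put $m_k=np_k$ and $K=6b$.

The recursion gives $1/(k+1)\le p_{k+1}/p_k\le2b$. Thus neighboring values of $m_k$, up to index $K+5$, differ by a factor of at most $7b$. Also $p_k\le g(2)2^{-k}=e^{1+3b}2^{-k}$ and $e^4<2^6$, so
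$$\sum_{k>K}k^2m_k\le1. \tag{14}$$

*Step 1: replacing the alternative by a translation.* Let $\mathcal I=\{k\le K:m_k\ge b^{50}\}$. By Markov's inequality, some $k_0\le5b$ has $p_{k_0}\ge1/(Cb)$. Hence $k_0,k_0+1,k_0+2\in\mathcal I$.

Start with $v_k=\lfloor\tau m_kf_k\rfloor$ on $\mathcal I$ and $v_k=0$ elsewhere. Then $|v_k-\tau m_kf_k|\le1$ for $k\le K$. By (13), (14) and $np_0\le1$, the three integers
$$\sum_kv_k,\qquad\sum_k(k-k_0)v_k,\qquad\sum_k\tfrac12(k-k_0)(k-k_0-1)v_k$$
are $O(b^3)$. We make all three vanish by changing $v_{k_0+2}$, $v_{k_0+1}$ and $v_{k_0}$, in that order, by integers of size $O(b^3)$. The resulting sequence satisfies
$$\sum_kv_k=\sum_kkv_k=\sum_kk^2v_k=0,\qquad|v_k-\tau m_kf_k|\le Cb^3\ \text{ for all }k. \tag{15}$$
Lemma 12, with $\eta=Cb^{-22}$, gives $d_{TV}(N+v,N')\le C/b$.

It remains to compare the decisions at $N$ and at $N+v$. By (15), these vectors give the same estimators, the same weights and the same critical value.

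*Step 2: the translation barely changes the statistic.* For a count vector $x$, write $T(x)=\|\hat Lx\|_w^2$. The test rejects when $T(x)\ge n^2c$. Let $\mathcal I^+$ consist of the indices within distance one of $\mathcal I$. The sequence $\hat Lv$ vanishes outside $\mathcal I^+$, and $m_k\ge b^{48}$ on $\mathcal I^+$.

The sample mean and variance have mean squared errors at most $Cb^2/n$. By Chebyshev's inequality, with probability at least $1-C/b$,
$$|\hat a-1|+|\hat b-b|\le b^2/\sqrt n,\qquad|N_k-m_k|\le b\sqrt{m_k}\quad(k\le K+2).$$
On this event $N+v$ has nonnegative entries.

The operator $L$ maps the sequence $(\tau m_kf_k)$ to $(n\tau p_0,0,0,\ldots)$. Hence (15) gives $|(Lv)_k|\le Cb^4$. Using $Lm=0$ and $m_k/\sqrt n\le\sqrt{m_k}$, we find that on the same event, for $k\in\mathcal I^+$,
$$|(\hat Lv)_k|\le Cb^4+Cb^2n^{-1/2}(b\tau m_k+b^3)\le Cb^{-20}\sqrt{m_k},$$
$$|(\hat LN)_k|\le Cb^{5/2}\sqrt{m_k}+Cb^3n^{-1/2}m_k\le Cb^3\sqrt{m_k}.$$
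With $\Lambda=\max_{k\in\mathcal I^+}w_km_k$, it follows that
$$|T(N+v)-T(N)|\le Cb^{-16}\Lambda\le b^{-14}\Lambda .$$
The proof will therefore be complete once we show that
$$P\big(|T(N)-n^2c|\le b^{-14}\Lambda\big)\le C/b. \tag{16}$$

*Step 3: the statistic is rarely that close to its critical value.* Let $k^*$ be the first index at which the maximum $\Lambda$ is attained. It depends on the data only through $\bar X$ and $s^2$. Fix $k\in\mathcal I^+$, and let $A_k$ be the set of count vectors for which $k^*=k$ and the event in (16) occurs.

Let $e$ have entries $1,-3,3,-1$ at $k+1,\ldots,k+4$ and zeros elsewhere. Put $j_k=\lfloor b^{-6}\sqrt{m_k}\rfloor$. Apply Lemma 12 to these four cells, with $\tau=0$ and $\eta=Cb^{-4}$. It gives $d_{TV}(N+je,N)\le Cb^{-2}$ for $1\le j\le j_k$. Averaging over $j$,
$$P(N\in A_k)\le Cb^{-2}+\frac1{j_k}E\,\#\{1\le j\le j_k:N+je\in A_k\}.$$

The moments of $e$ of orders $0,1,2$ vanish. So $\hat L$, $w$, $c$ and $k^*$ are constant along the line $N+je$. On this line $T$ is a quadratic polynomial in $j$. Its leading coefficient $\|\hat Le\|_w^2$ is at least $w_k$, because $(\hat Le)_k=k+1$.

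Such a polynomial lies within $b^{-14}w_km_k$ of a given number only on a union of at most two intervals, each of length at most $\sqrt2\,b^{-7}\sqrt{m_k}$. These intervals contain at most $Cj_k/b$ integers. Hence
$$P(N\in A_k)\le Cb^{-2}+\frac Cb\,P(k^*=k).$$
Summing over the $O(b)$ indices in $\mathcal I^+$ proves (16).

(iii) Take $w_0=1$ and $w_k=p_0$ for $k\ge1$. Under either law, $(L\hat p)_0=\hat p_1-\hat p_0$ has variance at most $4p_0/n$, and the variances of the other coordinates sum to at most $Cb^2/n$. Thus
$$E\|L\hat p-E(L\hat p)\|_w^2\le Cb^2p_0/n .$$
Moreover,
$$\|(\hat L-L)\hat p\|_w\le(|\hat a-1|+2|\hat b-b|)(\hat p_0+\sqrt{p_0}).$$
By (13), the first factor is $O_P(b/\sqrt n+b\tau p_0)$. The second is $O_P(\sqrt{p_0})$.

For $n\ge b^{107}e^b$, it follows that $\|\hat L\hat p-E(L\hat p)\|_w=o_P(\tau p_0)$. The norm of $E(L\hat p)$ is $0$ under $P_b$ and $\tau p_0$ under $Q_b$. The critical value $c=(\tau p_0/2)^2$ therefore separates the two laws. ∎
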